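\documentclass[10pt]{article}
\usepackage[text={5.125in,8.25in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\definecolor{softblue}{rgb}{0.90,0.92,1.00}
\newtheorem{theorem}{Theorem}[section]
\newmdtheoremenv[backgroundcolor=softblue]{btheorem}[theorem]{Theorem}
\newmdtheoremenv[backgroundcolor=softblue]{blemma}[theorem]{Lemma}
\newmdtheoremenv[backgroundcolor=softblue]{bcorollary}[theorem]{Corollary}
\newmdtheoremenv{bhypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\newcommand{\Fscr}{\mathcal{F}}
\newcommand{\Soln}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

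\title{A short proof of tail bounds\\ for stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Friedlander and Goh showed that the proximal-gradient method retains
  a linear rate with overwhelming probability when the problem
  satisfies a global error bound and the gradient errors have
  geometrically shrinking sub-Gaussian tails. We derive their theorem
  in two elementary steps: a comparison of the perturbed and exact
  steps within one strongly convex model, and an application of
  Markov's inequality to a hinge function. The proof uses neither
  conditioning nor moment-generating functions. It allows arbitrary
  dependence among the errors, improves the contraction factor, and
  gives one explicit bound for all iterations and all deviations.
\end{abstract}

{\small
\noindent\textbf{Key words.} stochastic approximation, proximal
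gradient, error bound, tail bound

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 90C25\par}

\section{Introduction}

A stochastic gradient method is often run only once, and so it is
useful to know how unlikely a poor run is. Friedlander and
Goh~\cite{FG} answer this question for methods whose gradient
estimates improve at a linear rate. The purpose of this paper is to
give a short and self-contained proof of their result.

The problem is
\begin{equation}\label{eq:problem}
  \mathop{\mathrm{minimize}}_{x\in\Real^n}\quad h(x):=f(x)+g(x),
\end{equation}
where $f:\Real^n\to\Real$ is differentiable, though not necessarily
convex, and $g:\Real^n\to(-\infty,+\infty]$ is proper, convex, and
lower semicontinuous. From a fixed point $x_0$ in the domain of $g$,
the method generates
\begin{equation}\label{eq:iter}
  x_{k+1}=\prox_{1/L}\big\{x_k-\tfrac1L(\nabla f(x_k)+e_k)\big\}.
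\end{equation}
Here $e_k$ is a random error, $L$ is a Lipschitz constant of
$\nabla f$, and $\prox_\alpha\{z\}$ is the minimizer of
$\alpha g(y)+\frac12\norm{y-z}^2$ over $y$. Progress is measured by
\[
  \pi_k:=h(x_k)-h_*,\qquad h_*:=\min h.
\]

Let $\tau$ be the error-bound constant in~\eqref{eq:eb} below, and put
$\rho=40\tau^2/(1+40\tau^2)$. The main theorem of Friedlander and
Goh~\cite[Theorem~5.3]{FG} concerns errors whose components, given the
past, are sub-Gaussian with a variance parameter of order $\beta^k$,
where $\beta\in(0,1)$. It asserts that
\begin{equation}\label{eq:FG}
  \Pr(\pi_k-\rho^k\pi_0\ge\epsilon)
  =\mathcal{O}\left(\exp\left[-\frac{\zeta\epsilon}{\max\{\beta,\rho\}^k}\right]\right)
  \quad\text{for some }\zeta>0.
\end{equation}

Our entire proof of~\eqref{eq:FG} consists of Lemma~\ref{lem:step} and
Theorem~\ref{th:main}. The material that follows them shows that the
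shorter route loses nothing. In \S\ref{sec:conditional} we recover,
with the same constants, the non-asymptotic inequality that appears
inside the original proof, and in \S\ref{sec:sampling} we deduce the
rates for sampled gradients.

\subsection{Assumptions and notation}

Our assumptions on~\eqref{eq:problem} are those of~\cite{FG}. The set
$\Soln$ of minimizers is nonempty, and there are constants $L>0$ and
$\tau\ge1$ such that, for all $x$ and $y$,
\begin{subequations}
\begin{align}
  \norm{\nabla f(y)-\nabla f(x)}&\le L\norm{y-x},\label{eq:lip}\\
  \min_{\bar x\in\Soln}\norm{x-\bar x}
  &\le\tau\,\norm{x-\prox_{1/L}\{x-\tfrac1L\nabla f(x)\}}.\label{eq:eb}
\end{align}
\end{subequations}
The contraction factor that arises in our argument is
\[
  q:=\frac{2\tau^2}{1+2\tau^2}<\rho.
\]
We write $[z]_j$ for the $j$th component of a vector $z$, and
$(u)_+:=\max\{u,0\}$. The history of the method is
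$\Fscr_k:=\sigma(e_0,\dots,e_k)$, with $\Fscr_{-1}$ trivial.

Two textbook facts are used. First, \eqref{eq:lip} implies that $f(y)$
differs from its linearization at $x$ by at most
$\frac L2\norm{y-x}^2$. Second, if $z$ minimizes an $L$-strongly
convex function $\phi$, then
\begin{equation}\label{eq:sc}
  \phi(z)\le\phi(y)-\tfrac L2\norm{y-z}^2\quad\text{for all }y.
\end{equation}

\subsection{Existing convergence analysis}

The original proof of~\eqref{eq:FG} rests on ten auxiliary results.
Four of them (Lemmas~2.1 and A.1--A.3 of~\cite{FG}) carry the error
through the analysis of Luo and Tseng~\cite{LT}. Three (Lemmas~4.1
and~4.2, and Theorem~4.3) turn tails into conditional
moment-generating functions. One (Theorem~3.5) is a martingale-type
Chernoff bound, and two (Lemmas~B.2 and~B.4) estimate and optimize the
resulting product. We know of no other proof of the theorem in its
full generality, but several works come close, and we draw on them.

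For $g\equiv0$ and strongly convex $f$, Friedlander and
Schmidt~\cite{FS} obtain a linear recursion for $\pi_k$ with the
additive term $\norm{e_k}^2/(2L)$. Kim, Madden, and
Dall'Anese~\cite[Theorem~3.1]{KMD} use the same recursion under the
Polyak--\L{}ojasiewicz (PL) inequality. They derive tail bounds,
without any independence, from the closure properties and moment
estimates of sub-Weibull variables. This is the closest earlier
argument. Their result for nonzero $g$~\cite[Theorem~4.1]{KMD},
however, needs a domain of finite diameter $D$ and has the additive
term $2D\norm{e_k}$. That term is of order $\beta^{k/2}$ rather than
$\beta^k$, and so it does not give~\eqref{eq:FG}. A different line of
work controls the moment-generating function recursively; see Harvey,
Liaw, Plan, and Randhawa~\cite{HLPR}, and Madden, Dall'Anese, and
Becker~\cite{MDB}.

For $e_k\equiv0$, Karimi, Nutini, and Schmidt~\cite[Appendix~G]{KNS}
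pass from~\eqref{eq:eb} to a proximal PL inequality, and hence to a
linear rate. Chaudhry, Monod, and Yano~\cite[Theorem~2]{CMY} make the
constant explicit, and obtain the factor $4\tau^2/(1+4\tau^2)$. These
arguments estimate the minimum value of the proximal model, which is
known as the forward--backward envelope~\cite{STP}. The
inequalities~\eqref{eq:two} below are a direct form of that idea.

The probabilistic fact that we use is also known. It is equivalent to
Mattner's observation that $\exp(1)$ times the geometric mean of
arbitrarily dependent $p$-values is a $p$-value; Vovk and
Wang~\cite{VW} give the weighted version. We prove it in one line with
a hinge function, a device familiar from the work of Rockafellar and
Uryasev~\cite{RU} and Panchenko~\cite{Pan}.

The simplification lies in how these ideas are combined. We apply the
error bound only to the exact step, so that $e_k$ enters a single
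inequality. We then average over iterations and coordinates at the
same time, working directly with the assumed tails.

\section{Proximal gradient with error}

The following estimate holds for every realization of the errors.

\begin{blemma}[Contraction with error]\label{lem:step}
  The iterates~\eqref{eq:iter} satisfy
  $\pi_{k+1}\le q\pi_k+\norm{e_k}^2/(2L)$, and therefore
  \begin{equation}\label{eq:unrolled}
    \pi_k-q^k\pi_0\le\frac1{2L}\sum_{i=0}^{k-1}q^{k-1-i}\norm{e_i}^2.
  \end{equation}
\end{blemma}

\begin{proof}
  The model
  \[
    \psi(y):=f(x_k)+\ip{\nabla f(x_k)}{y-x_k}+\tfrac L2\norm{y-x_k}^2+g(y)
  \]
  is $L$-strongly convex, and by~\eqref{eq:lip},
  \begin{equation}\label{eq:sandwich}
    h(y)\le\psi(y)\le h(y)+L\norm{y-x_k}^2.
  \end{equation}
  The exact step $p:=\prox_{1/L}\{x_k-\frac1L\nabla f(x_k)\}$
  minimizes $\psi$, while $x_{k+1}$ minimizes $\psi+\ip{e_k}{\cdot}$.
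  Hence
  \begin{equation}\label{eq:perturb}
  \begin{aligned}
    h(x_{k+1})\le\psi(x_{k+1})
    &\overset{(i)}{\le}\psi(p)+\ip{e_k}{p-x_{k+1}}-\tfrac L2\norm{p-x_{k+1}}^2\\
    &\overset{(ii)}{\le}\psi(p)+\tfrac1{2L}\norm{e_k}^2,
  \end{aligned}
  \end{equation}
  where $(i)$ is~\eqref{eq:sc} and $(ii)$ comes from completing the
  square. Now compare $p$ with $x_k$, and with a point
  $\bar x\in\Soln$ nearest to $x_k$:
  \begin{subequations}\label{eq:two}
  \begin{align}
    \psi(p)-h_*&\le\pi_k-\tfrac L2\norm{x_k-p}^2,\\
    \psi(p)-h_*&\le\psi(\bar x)-h_*\le L\norm{x_k-\bar x}^2
                \le L\tau^2\norm{x_k-p}^2.
  \end{align}
  \end{subequations}
  The first line uses~\eqref{eq:sc} and $\psi(x_k)=h(x_k)$; the second
  uses~\eqref{eq:sandwich} and~\eqref{eq:eb}. Add the two lines with
  weights $q$ and $1-q$. Because $q/2=(1-q)\tau^2$, the squared norms
  cancel and leave $\psi(p)-h_*\le q\pi_k$. Substitution
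  into~\eqref{eq:perturb} gives the recursion, and induction
  gives~\eqref{eq:unrolled}.
\end{proof}

\section{Convergence rates for linearly decreasing errors}
\label{sec:rates}

Fix $\lambda>0$ and $\beta\in(0,1)$. We distinguish two conditions on
the errors.

\begin{bhypothesis}[Sub-Gaussian tails]\label{hyp}
  The constants $U_k$ satisfy $0<U_k\le\lambda\beta^k$, and for all
  $k\ge0$, $1\le j\le n$, and $t\ge0$, one of the following holds:

  \medskip
  \begin{tabular}{l@{\ }ll}
    B. &[Conditional]&
      $\Pr(|[e_k]_j|\ge t\mid\Fscr_{k-1})\le2\exp(-t^2/U_k)$;\\[5pt]
    B$'$. &[Marginal]&
      $\Pr(|[e_k]_j|\ge t)\le2\exp(-t^2/U_k)$.
  \end{tabular}
\end{bhypothesis}

Condition B corresponds to Hypothesis~5.1.B of~\cite{FG}. Taking
expectations shows that it implies B$'$, which is all that our main
theorem needs.

One point of interpretation deserves mention. The hypothesis
in~\cite{FG} is printed for the upper tail of $[e_k]_j$ alone, without
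the factor~2, but Lemma~4.1 of that paper applies it to the absolute
value. Control of both tails is necessary. Indeed, if $f(x)=x^2/2$,
$g\equiv0$, $L=\tau=1$, $x_0=0$, and $e_k\equiv-1$, then the upper
tails vanish, and yet $\pi_k=1/2$ for all $k\ge1$. Condition B holds
whether the printed bound is imposed on the absolute value or on each
sign separately.

\subsection{Tail bounds}

Let $r<1$ be any rate with $r\ge\beta$ and $r>q$. Because $q<\rho$,
the choice $r=\max\{\beta,\rho\}$ is always allowed. Summing a
geometric series gives
\begin{equation}\label{eq:geom}
  W_k:=\sum_{i=0}^{k-1}q^{k-1-i}U_i
  \le\lambda\,\frac{r^k-q^k}{r-q}\le\frac{\lambda r^k}{r-q}.
\end{equation}

\begin{btheorem}[Tail bound]\label{th:main}
  Under Hypothesis~\ref{hyp}.B\/$'$, for all $k\ge1$ and $\epsilon>0$,
  \begin{equation}\label{eq:main}
    \Pr(\pi_k-q^k\pi_0\ge\epsilon)
    \le2\exp\left(1-\frac{\zeta\epsilon}{r^k}\right),
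    \qquad\zeta:=\frac{2L(r-q)}{n\lambda}.
  \end{equation}
  In particular, \eqref{eq:FG} holds uniformly in $k$ and $\epsilon$,
  with implied constant $2\exp(1)$.
\end{btheorem}

\begin{proof}
  For $0\le i<k$ and $1\le j\le n$, put
  \[
    Y_{ij}:=\frac{[e_i]_j^2}{U_i},\qquad
    w_{ij}:=\frac{q^{k-1-i}U_i}{nW_k},\qquad
    Y:=\sum_{i,j}w_{ij}Y_{ij}.
  \]
  The weights sum to one, and~\eqref{eq:unrolled} reads
  $\pi_k-q^k\pi_0\le nW_kY/(2L)$. Moreover,
  $\Pr(Y_{ij}\ge u)\le2\exp(-u)$, by hypothesis for $u\ge0$ and
  trivially for $u<0$. Thus, for every real $t$,
  \begin{align*}
    \Pr(Y\ge t)
    &\overset{(i)}{\le}\Ex(Y-t+1)_+
     \overset{(ii)}{\le}\sum_{i,j}w_{ij}\Ex(Y_{ij}-t+1)_+\\
    &=\sum_{i,j}w_{ij}\int_{t-1}^\infty\Pr(Y_{ij}\ge u)\,du
     \le2\exp(1-t),
  \end{align*}
  where $(i)$ is Markov's inequality and $(ii)$ is the convexity of
  $(\cdot)_+$. Take $t=2L\epsilon/(nW_k)$, which is at least
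  $\zeta\epsilon/r^k$ by~\eqref{eq:geom}, to obtain~\eqref{eq:main}.
  Finally, $\pi_k-\rho^k\pi_0\le\pi_k-q^k\pi_0$, and so the choice
  $r=\max\{\beta,\rho\}$ gives~\eqref{eq:FG}.
\end{proof}

The companion results \cite[Theorem~5.2 and Corollary~5.4]{FG} are now
immediate. The case $\beta=\rho$ requires no separate treatment and no
loss in the rate.

\begin{bcorollary}[Expectation and overwhelming bounds]\label{co:exp}
  If $\Ex\norm{e_k}^2\le\lambda\beta^k$ for all $k$, then
  \begin{equation}\label{eq:exp}
    \Ex\pi_k-q^k\pi_0\le\frac{\lambda r^k}{2L(r-q)}.
  \end{equation}
  The same implication holds with both expectations removed. Under
  Hypothesis~\ref{hyp}.B\/$'$, for every $A>0$,
  \[
    \Pr(\pi_k-q^k\pi_0\ge\epsilon)
    \le2\exp(1)\,(A/\zeta)^A\,\epsilon^{-A}\,r^{Ak}.
  \]
\end{bcorollary}

\begin{proof}
  For the first two claims, combine~\eqref{eq:unrolled}
  with~\eqref{eq:geom}, taking $U_i=\lambda\beta^i$. For the last,
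  apply $\exp(-z)\le(A/z)^A$, valid for $z>0$, to~\eqref{eq:main}.
\end{proof}

\begin{example}[Gradient descent with Gaussian noise]
  Let $n=1$, $f(x)=Lx^2/2$, $g\equiv0$, and $x_0=0$, so that $\tau=1$
  and $q=2/3$. Independent errors $e_k\sim N(0,\lambda\beta^k/2)$
  satisfy Hypothesis~\ref{hyp}.B. Here $\pi_k=e_{k-1}^2/(2L)$, and so
  \[
    \log\Pr(\pi_k\ge\epsilon)\sim-\frac{2L\epsilon}{\lambda\beta^{k-1}}
    \quad\text{as}\quad\epsilon/\beta^k\to\infty.
  \]
  For $\beta>2/3$ we may take $r=\beta$, and the exponent
  in~\eqref{eq:main} then has the correct order in both $k$ and
  $\epsilon$.
\end{example}

\subsection{Conditionally bounded error sequence}
\label{sec:conditional}

The statement~\eqref{eq:FG} leaves $\zeta$ unspecified, but its
original proof passes through an explicit
inequality~\cite[(5.10)]{FG}. For large $\epsilon$, that inequality
has a better constant in the exponent than~\eqref{eq:main} does with
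$r=\max\{\beta,\rho\}$, because it exploits the conditional
hypothesis. It too follows quickly from Lemma~\ref{lem:step}. For this
supplement we keep the successive conditioning used in~\cite{FG}, and
replace the infinite-product estimates by Bernoulli's inequality.

\begin{btheorem}[Tail bound for conditionally bounded errors]
  Suppose that Hypothesis~\ref{hyp}.B holds. For $k\ge1$, let
  $r=\max\{\beta,\rho\}$,
  \[
    T:=\frac{L\epsilon}{\rho\,n\lambda r^{k-1}},\qquad
    a:=\min\left\{k,\;1+\frac1{|\log\beta-\log\rho|}\right\},
  \]
  where $a=k$ if $\beta=\rho$. If $T\ge a$, then
  \[
    \Pr(\pi_k-\rho^k\pi_0\ge\epsilon)\le(T/a)^a\exp(a-T).
  \]
\end{btheorem}

\begin{proof}
  We may assume that $T>a$. Put $V_i:=\frac1n\sum_jY_{ij}$,
  $c:=1/(2\rho)\le41/80$, and $v_i:=\rho^{k-1-i}\beta^i/r^{k-1}$.
  By~\eqref{eq:unrolled} and $q<\rho$, the event in question implies
  $\sum_icv_iV_i\ge T$. In some order, the $v_i$ are
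  $1,y,\dots,y^{k-1}$, where $y=\min\{\beta/\rho,\rho/\beta\}$. Hence
  $v_i\le1$ and $\sum_iv_i\le\min\{k,\,1+\int_0^\infty y^u\,du\}=a$.

  Let $s\in(0,1)$ and $\theta=scv_i$. Then
  \begin{align*}
    \Ex[\exp(\theta V_i)\mid\Fscr_{i-1}]
    &\overset{(i)}{\le}\int_0^\infty\min\{1,2u^{-1/\theta}\}\,du
     =\frac{2^\theta}{1-\theta}\\
    &\overset{(ii)}{\le}(1-s)^{-c(1+\log2)v_i}
     \overset{(iii)}{\le}(1-s)^{-v_i}.
  \end{align*}
  In $(i)$ we bound $\exp(\theta V_i)$ by the average of the
  $\exp(\theta Y_{ij})$ and integrate their conditional tails; $(ii)$
  uses $\exp(s)\le(1-s)^{-1}$ and Bernoulli's inequality
  $(1-s)^{cv_i}\le1-scv_i$; and $(iii)$ holds because
  $\frac{41}{80}(1+\log2)<1$. Markov's inequality and conditioning on
  $\Fscr_{k-2},\dots,\Fscr_{-1}$ in turn now give
  \[
    \Pr\Big(\sum_icv_iV_i\ge T\Big)\le\exp(-sT)\,(1-s)^{-a}.
  \]
  Choose $s=1-a/T$.
\end{proof}

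\section{Stochastic and sample average approximations}
\label{sec:sampling}

We close with the applications in \cite[Theorems~6.1 and~6.2]{FG}.
Suppose that $\nabla f(x_k)+e_k$ is the mean of $m_k$ sample
gradients, and that each iteration draws its sample independently of
the past. In the first scheme, $\nabla f(x)=\Ex\nabla F(x,Z)$ and the
sample consists of independent copies of $Z$. In the second,
$f=\frac1M\sum_{i=1}^Mf_i$ and the indices are drawn uniformly without
replacement. Define, respectively,
\[
  \eta_k:=\frac1{m_k}
  \qquad\text{and}\qquad
  \eta_k:=\frac1{m_k}\Big(1-\frac{m_k-1}M\Big).
\]
By the variance at $x$ we mean $\Ex\norm{\nabla F(x,Z)-\nabla f(x)}^2$
in the first scheme, and
$\frac1{M-1}\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2$ in the second.

\begin{btheorem}[Convergence rates for sampled gradients]
  Suppose that $\eta_k\le\kappa\beta^k$ for all $k$, and let $r$ be as
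  in~\eqref{eq:geom}.
  \begin{enumerate}
  \item {\rm[Expectation bound]} If the variance is at most $\sigma^2$
    at every $x$, then~\eqref{eq:exp} holds with
    $\lambda=\kappa\sigma^2$.
  \item {\rm[Tail bound]} If, at every $x$, each component of the
    sample gradient ranges over an interval of length at most $d>0$,
    then~\eqref{eq:main} holds with $\lambda=\kappa d^2/2$.
  \item {\rm[Deterministic bound]} In the second scheme, if
    $\norm{\nabla f_i(x)}\le G$ for all $i$ and $x$,
    then~\eqref{eq:exp} holds without the expectation, with
    $\lambda=4\kappa MG^2$.
  \end{enumerate}
\end{btheorem}

\begin{proof}
  \emph{Part 1.} Condition on $\Fscr_{k-1}$, which fixes $x_k$. The
  variance of the sample mean is at most $\sigma^2/m_k$ in the first
  scheme and $(1-m_k/M)\sigma^2/m_k$ in the second. Thus
  $\Ex\norm{e_k}^2\le\sigma^2\eta_k$, and Corollary~\ref{co:exp}
  applies.

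  \emph{Part 2.} With the same conditioning, apply
  Theorem~\ref{th:HS} to each component and to its negative. This
  gives Hypothesis~\ref{hyp}.B with $U_k=d^2\eta_k/2$, and
  Theorem~\ref{th:main} applies.

  \emph{Part 3.} As in~\cite{FS}, note that $e_k$ gives weight
  $1/m_k-1/M$ to each sampled gradient and $-1/M$ to each of the
  others. Hence $\norm{e_k}^2\le4G^2(1-m_k/M)^2\le4MG^2\eta_k$, and
  Corollary~\ref{co:exp} applies.
\end{proof}

\appendix
\section{Auxiliary results}

The following classical inequalities are used only in
\S\ref{sec:sampling}.

\begin{theorem}[{Hoeffding~\cite[Theorem~2]{Hoe}; Serfling~\cite[Corollary~1.1]{Ser}}]
  \label{th:HS}
  Let $S_m$ be the mean of random variables $X_1,\dots,X_m$ with
  values in an interval of length $d$. For $t\ge0$,
  \[
    \Pr(S_m-\Ex S_m\ge t)\le\exp\big(-2t^2/(d^2\eta)\big)
  \]
  holds with $\eta=1/m$ if the $X_i$ are independent, and with
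  $\eta=\frac1m(1-\frac{m-1}M)$ if they are drawn uniformly without
  replacement from a population of size $M$.
\end{theorem}

\begin{thebibliography}{99}\small

\bibitem{CMY} F.~Chaudhry, A.~Monod, and K.~Yano,
\emph{Trajectory-restricted optimization conditions and geometry-aware
linear convergence}, arXiv:2604.17067, 2026.

\bibitem{FG} M.~P. Friedlander and G.~Goh, \emph{Tail bounds for
stochastic approximation}, arXiv:1304.5586, 2013. Numbering refers to
the version dated January 7, 2014.

\bibitem{FS} M.~P. Friedlander and M.~Schmidt, \emph{Hybrid
deterministic-stochastic methods for data fitting}, SIAM J. Sci.
Comput., 34 (2012), pp.~A1380--A1405.

\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa,
\emph{Tight analyses for non-smooth stochastic gradient descent},
arXiv:1812.05217, 2018.

\bibitem{Hoe} W.~Hoeffding, \emph{Probability inequalities for sums of
bounded random variables}, J. Amer. Statist. Assoc., 58 (1963),
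pp.~13--30.

\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt, \emph{Linear
convergence of gradient and proximal-gradient methods under the
Polyak--\L{}ojasiewicz condition}, arXiv:1608.04636, 2016.

\bibitem{KMD} S.~Kim, L.~Madden, and E.~Dall'Anese, \emph{Online
stochastic gradient methods under sub-Weibull noise and the
Polyak--\L{}ojasiewicz condition}, arXiv:2108.03285, 2021.

\bibitem{LT} Z.-Q. Luo and P.~Tseng, \emph{Error bounds and
convergence analysis of feasible descent methods: a general approach},
Ann. Oper. Res., 46 (1993), pp.~157--178.

\bibitem{MDB} L.~Madden, E.~Dall'Anese, and S.~Becker, \emph{High
probability convergence bounds for non-convex stochastic gradient
descent with sub-Weibull noise}, arXiv:2006.05610, 2020.

\bibitem{Pan} D.~Panchenko, \emph{Symmetrization approach to
concentration inequalities for empirical processes}, Ann. Probab., 31
(2003), pp.~2068--2081.

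\bibitem{RU} R.~T. Rockafellar and S.~Uryasev, \emph{Optimization of
conditional value-at-risk}, J. Risk, 2 (2000), pp.~21--41.

\bibitem{Ser} R.~J. Serfling, \emph{Probability inequalities for the
sum in sampling without replacement}, Ann. Statist., 2 (1974),
pp.~39--48.

\bibitem{STP} L.~Stella, A.~Themelis, and P.~Patrinos,
\emph{Forward--backward quasi-Newton methods for nonsmooth
optimization problems}, Comput. Optim. Appl., 67 (2017), pp.~443--487.

\bibitem{VW} V.~Vovk and R.~Wang, \emph{Combining $p$-values via
averaging}, Biometrika, 107 (2020), pp.~791--808; arXiv:1212.4966.

\end{thebibliography}

\end{document}
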